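\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{theorem*}{Theorem}

\newcommand{\M}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Bin}{\operatorname{Bin}}

\title{Approximate Strong Envy-Freeness under Eligibility Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ agents with identical additive valuations and indivisible items that can be given only to eligible agents. Under \emph{strong envy}, two agents compare their bundles on the items for which both are eligible. Biburger, Megow, and Shahkarami showed that strong EF1 allocations need not exist and asked whether the notion can be approximated. We study how many items must be removed before strong envy is bounded by a factor $\alpha$.

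Offline, the answer for every fixed $\alpha>1$ is $\log_\beta m\pm O(\log\log m)$, where $\beta\in(1,2)$ solves $\beta+\beta^{-\alpha}=2$. For $\alpha=2$, the base is the golden ratio. The lower bound uses unit-size items, and no factor is large enough to avoid the logarithm: there are instances in which, under every allocation, some agent holds at least $\log_2m-O(\log\log m)$ of the items it has in common with another agent, who holds none of them.

For deterministic online algorithms, $\lceil2\log_\beta m\rceil$ removals suffice if items have unit size. Arbitrary sizes are exponentially harder: any finite factor, even one depending on $m$, requires $\Omega(m/\log m)$ removals. A greedy rule attains factor $m-1$ with $m-1$ removals, so the online threshold for a finite factor is determined up to a logarithmic factor. All results hold for both goods and chores.
\end{abstract}

\section{Introduction}

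When parties with different capabilities share a workload, their total loads are a poor basis for comparison. One of them may be busy with tasks that the other could not have done. A more direct test looks at the tasks that either could have done and asks whether these were shared evenly between the two.

Biburger, Megow, and Shahkarami~\cite{BMS26} study this test, under the name \emph{strong envy}, in the restricted-assignment model. The $m$ agents are machines and the items are jobs. A job $j$ has a size $p_j$ and must go to a machine in its eligibility set $\M(j)$. For two machines $i$ and $i'$, let
\[
L_{i,i'}=\sum_{j\text{ assigned to }i,\ i'\in\M(j)}p_j .
\]
Strong envy compares $L_{i,i'}$ with $L_{i',i}$. If each job could be divided evenly among its eligible machines, the two quantities would agree for every pair. Any unavoidable strong envy is therefore due to indivisibility.

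The results of~\cite{BMS26} on this notion are negative. Strong envy-freeness up to one item (EF1) can fail offline with seven machines and two job sizes. Online, with three machines, no deterministic algorithm approximates it within any factor. The authors ask whether meaningful approximation guarantees exist.

There are two ways to relax the requirement: tolerate a ratio $\alpha$ between the two loads, or remove $c$ jobs instead of one. We allow both and call the result \emph{strong $\alpha$-EF$c$}. One might hope that suitable constants $\alpha$ and $c$ always work. We show that they do not, and we find the offline trade-off between the two parameters up to lower-order terms.

\subsection{Our Results}

For $\alpha>1$, let $\beta=\beta(\alpha)$ be the unique solution in $(1,2)$ of
\begin{equation}\label{eq:beta}
\beta+\beta^{-\alpha}=2 .
\end{equation}
Valuations are identical throughout, as in~\cite{BMS26}. Table~\ref{tab:results} gives an overview.

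\paragraph{Offline allocation.}
Our first result identifies the number of removals, including the leading constant.

\begin{theorem*}[informal; see Section~\ref{sec:offline}]
For every fixed $\alpha>1$, the least $c$ for which strong $\alpha$-EF$c$ allocations always exist is $\log_\beta m\pm O(\log\log m)$. The upper bound allows arbitrary sizes, and the lower bound needs only unit sizes.
\end{theorem*}

A factor of $2$ thus costs about $1.44\log_2m$ jobs. The full statement lets $\alpha$ vary with $m$. For $\alpha=1+\varepsilon$ with $\varepsilon\to0$ and $\varepsilon\ge m^{-o(1)}$, the cost is $(1+o(1))\varepsilon^{-1}\ln m$. At the other end, $\log_2m-O(\log\log m)$ removals are needed for the ratio to be finite at all. In particular, strong EF1 has no finite approximation even offline and for unit-size jobs, and the same holds for strong EF$c$ for every constant $c$.

\paragraph{Online allocation.}
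If unit-size jobs arrive online, a standard potential argument achieves strong $\alpha$-EF$c$ with $c=\lceil2\log_\beta m\rceil$. With general sizes the situation is very different.

\begin{theorem*}[informal; see Section~\ref{sec:online}]
For arbitrary sizes, a deterministic online algorithm that guarantees strong $\alpha$-EF$c$ for some finite $\alpha=\alpha(m)$ must have $c=\Omega(m/\log m)$. The values $\alpha=c=m-1$ are achievable.
\end{theorem*}

This contrasts with proportionality, for which unit sizes are already the hardest online case up to constant factors~\cite{BMS26}. For fixed $\alpha$ and arbitrary sizes, we prove only the online lower bound.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Setting & Fixed $\alpha>1$ & Some finite $\alpha(m)$\\
\midrule
Offline & $\log_\beta m\pm O(\log\log m)$ & $\log_2m\pm O(\log\log m)$\\
Online, unit sizes & $\Theta(\log m)$ & $\Theta(\log m)$\\
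Online, arbitrary sizes & $\Omega(m/\log m)$ & $\Omega(m/\log m)$, at most $m-1$\\
\bottomrule
\end{tabular}
\caption{The number $c$ of removals needed for strong $\alpha$-EF$c$. The online rows concern deterministic algorithms.}
\label{tab:results}
\end{table}

\subsection{Overview of techniques}

Equation~\eqref{eq:beta} comes from a random walk. If unit-size jobs go to uniformly random eligible machines, then $\beta^{L_{i,i'}-\alpha L_{i',i}}$ is a martingale, so a given pair fails with probability at most $\beta^{-c}$. A union bound over pairs yields $c\approx2\log_\beta m$. To remove the factor $2$, we first narrow the choice for each job to polylogarithmically many machines. A job then affects only about $m$ pairs, and the Lov\'asz local lemma applies.

The offline lower bound makes eligibility random and takes a union bound over allocations. The difficulty is that an allocation need not resemble a random one. A few machines may take nearly all jobs, and for large $\alpha$ the others need very little to compensate. We therefore arrange the machines in groups and give each pair of groups a small supply of jobs. If machines hoard these supplies, there are many violations between groups. Otherwise, some group contains many loaded machines. Within a group, eligibility probabilities range over a fine scale, and an intermediate-value argument finds many pairs whose loads put them at the most dangerous point of this scale.

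The online lower bound considers all states that a given algorithm can reach. Sizes grow quickly, so no machine may receive $c+1$ common jobs in a row at the expense of another. We repeatedly restrict attention to states in which a chosen run is as long as possible. Maximal runs cannot form a cycle, since one more job would extend one of them. Two binary trees of maximal runs with $k$ leaves each therefore lower the maxima of $k^2$ other runs. This can be repeated until the maxima are exhausted, unless $c$ is nearly linear in $m$.

\subsection{Related Work}

\paragraph{Envy under eligibility constraints.}
The closest work is~\cite[Section~5.1]{BMS26}, whose two impossibility results concern $c=1$ and use jobs of different sizes. Their offline theorem is stated for $\alpha=1$, although its proof also excludes any given factor once the two small jobs are made small enough. Comparing agents on the items that both like appears earlier as the shared envy-freeness of Aleksandrov and Walsh~\cite{AW19}. Under the weak notion of~\cite{BMS26}, which counts the entire bundle on one side, EF1 can be maintained online. Without eligibility constraints but with non-identical valuations, Neoh and Teh~\cite{NT26} rule out online approximations of EF$c$ for every fixed $c$ against an adaptive adversary.

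\paragraph{Discrepancy and balancing games.}
For exact envy-freeness, square-root bounds on the number of removals are known for groups~\cite{MS22,CLS25,D26} and for agents with externalities~\cite{CDNS26}. The latter model also uses a separate valuation for each pair of agents. These works do not restrict who may receive an item, and their bounds concern $\alpha=1$. Random instances with a union bound over allocations are used in~\cite{CLS25}. Sparsifying a fractional solution by repeated use of the local lemma is an established rounding technique~\cite{LLRS01}, and $\ln\beta$ is the classical ruin exponent of a walk with steps $+1$ and $-\alpha$. Exponential potentials are used for online envy in~\cite{BKPP18}. Reasoning about extreme reachable positions is familiar from balancing games~\cite{B79,BL25}. There the moves are translations, whereas our moves also reset coordinates.

\section{Preliminaries}\label{sec:prelim}

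There are $m$ machines and $n$ jobs. Job $j$ has size $p_j>0$ and a nonempty eligibility set $\M(j)$. An allocation $\sigma$ chooses $\sigma(j)\in\M(j)$ for every job. For distinct machines $i,i'$, we write $C(i,i')=\{j:i,i'\in\M(j)\}$. Thus $L_{i,i'}$ is the total size of the jobs of $C(i,i')$ held by $i$. A pair of machines always consists of two distinct machines.

\begin{definition}
Let $\alpha\ge1$ and let $c\ge0$ be an integer. An allocation satisfies \emph{strong $\alpha$-EF$c$} if, for every ordered pair $(i,i')$, there is a set $R\subseteq C(i,i')$ of at most $c$ jobs held by $i$ with
\[
L_{i,i'}-\sum_{j\in R}p_j\le\alpha L_{i',i}.
\]
We denote by $c^*(m,\alpha)$ the least $c$ for which every instance with $m$ machines has such an allocation.
\end{definition}

For $c=1$ this is the definition of~\cite{BMS26}. The inequality bounds the envy of $i$ if the jobs are chores and the envy of $i'$ if they are goods. It is required for all ordered pairs, so the two readings coincide. For unit-size jobs it says that $L_{i,i'}-\alpha L_{i',i}\le c$.

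\paragraph{The base $\beta$.}
Let $\alpha>1$. The strictly convex function $z+z^{-\alpha}-2$ has a zero and a negative derivative at $z=1$, and it is positive at $z=2$. Hence $\beta$ is well defined. For $\alpha\ge2$ the function is negative at $3/2$, so $\beta>3/2$.

\begin{observation}\label{obs:beta}
We have $\alpha\beta^{-\alpha}\le1$. Moreover, $1-z^{-\alpha}\ge(z-1)\beta/z$ for $1<z\le\beta$.
\end{observation}
\begin{proof}
By convexity of $y^\alpha$, the chord slope $(1-y^\alpha)/(1-y)$ is nondecreasing on $(0,1)$ and is at least $\alpha y^{\alpha-1}$. By~\eqref{eq:beta}, it equals $\beta$ at $y=1/\beta$. This gives the first claim, and evaluating at $y=1/z$ gives the second.
\end{proof}

\paragraph{From sizes to counts.}
Let $N^t_{i,i'}$ be the number of jobs $j\le t$ in $C(i,i')$ held by $i$.

\begin{observation}\label{obs:prefix}
Suppose $p_1\ge\dots\ge p_n$. If $N^t_{i,i'}-\alpha N^t_{i',i}\le c$ for all ordered pairs and all $t$, then the allocation satisfies strong $\alpha$-EF$c$.
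\end{observation}
\begin{proof}
Put $p_{n+1}=0$. Remove the first $c$ jobs of $C(i,i')$ held by $i$, or all of them if there are fewer. The remaining size is
\[
\sum_t(p_t-p_{t+1})\max\{N^t_{i,i'}-c,0\}\le\alpha\sum_t(p_t-p_{t+1})N^t_{i',i}=\alpha L_{i',i}.\qedhere
\]
\end{proof}

\section{Offline Approximation of Strong Envy}\label{sec:offline}

In this section, all implied constants are absolute. In particular, they do not depend on $\alpha$.

\begin{theorem}\label{thm:main}
For all $\alpha>1$ and $m\ge4$,
\[
\bigl|c^*(m,\alpha)-\log_\beta m\bigr|=O(\log_\beta\log_\beta m).
\]
\end{theorem}

We prove the upper bound first and then construct the matching instances.

\subsection{Upper Bound for General Processing Times}

The upper bound depends only on the size of the eligibility sets.

\begin{theorem}\label{thm:upper}
Let $\alpha>1$, $r\ge4$, and $h=\log_\beta r$. Every instance whose eligibility sets have size at most $r$ has a strong $\alpha$-EF$c$ allocation with $c\le h+O(\log_\beta h)$.
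\end{theorem}

We use the Lov\'asz local lemma in the following form~\cite[Chapter~5]{AS16}. Consider finitely many events, each determined by some of a family of independent random variables. Suppose there are numbers $y_E\in[0,1)$ with $\Pr[E]\le y_E\prod_{E'}(1-y_{E'})$ for every event $E$, where $E'$ ranges over the other events sharing a variable with $E$. Then with positive probability none of the events occurs.

A fractional allocation $x$ gives each job $j$ a probability distribution $(x_{ij})_i$ on $\M(j)$. Write $X^t_{i,i'}=\sum_{j\le t,\ j\in C(i,i')}x_{ij}$.

\begin{lemma}\label{lem:round}
Let all eligibility sets have size at most $r$, and let $x$ be a fractional allocation whose nonzero entries are at least $1/K$. Let $\rho,z>1$ and $0<\gamma\le1$. Suppose that, for all ordered pairs and all $t$,
\begin{equation}\label{eq:drift}
(z-1)X^t_{i,i'}-(1-z^{-\rho})X^t_{i',i}\le1-\gamma\bigl(X^t_{i,i'}+X^t_{i',i}\bigr).
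\end{equation}
Then some allocation satisfies $N^t_{i,i'}-\rho N^t_{i',i}\le\log_zQ$ for all ordered pairs and all $t$, where $Q=44rK^3/\gamma^2$.
\end{lemma}
\begin{proof}
Assign the jobs independently according to $x$. Call $j$ \emph{relevant} to $(i,i')$ if $j\in C(i,i')$ and $x_{ij}+x_{i'j}>0$. Each job is relevant to at most $2Kr$ ordered pairs, and only relevant jobs change the counts of a pair.

Let $E(i,i',q)$ be the event that the desired inequality fails when $t$ is the $q$-th job relevant to $(i,i')$. It is determined by the assignments of $q$ jobs. For this $t$ we have $X^t_{i,i'}+X^t_{i',i}\ge q/K$, so~\eqref{eq:drift} gives
\[
\mathbb{E}\Bigl[z^{N^t_{i,i'}-\rho N^t_{i',i}}\Bigr]
=\prod_{j\le t,\ j\in C(i,i')}\bigl(1+(z-1)x_{ij}-(1-z^{-\rho})x_{i'j}\bigr)\le e^{1-\gamma q/K}.
\]
Put $\delta=\gamma/(2K)$ and $y_E=e^{1-\delta q}/Q$ for $E=E(i,i',q)$. By Markov's inequality, $\Pr[E]\le y_Ee^{-\delta q}$.

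The sum of $y_E$ over the events involving any one job is at most
\[
2Kr\cdot\frac eQ\sum_{q\ge1}e^{-\delta q}\le\frac{2eKr}{Q\delta}\le\frac\delta2 .
\]
Since $1-y\ge e^{-2y}$ for $0\le y\le1/2$, the product of $1-y_{E'}$ over the events sharing a job with $E(i,i',q)$ is at least $e^{-\delta q}$. The local lemma applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Sort the jobs by nonincreasing size. Note that $h\ge2$, $h\ge\ln r$, and $\ln\beta\ge1/h$. Set
\[
z=\beta^{1-1/h},\qquad u=z-1,\qquad v=1-z^{-\alpha},\qquad\gamma=\frac1{6h^3}.
\]
Then $u\ge\ln z\ge1/(2h)$. Observation~\ref{obs:beta} gives
\begin{equation}\label{eq:gap}
1\ge v\ge u\beta^{1/h}\ge u(1+h^{-2})\ge u+3\gamma .
\end{equation}

\emph{Step 1: a sparse fractional allocation.}
Replace each job by $K$ consecutive copies, with $K$ chosen below, and divide each copy evenly among its eligible machines. Nonzero entries are at least $1/r$, and $X^t_{i,i'}=X^t_{i',i}$. For $\theta=\gamma/6$ we have
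\[
e^\theta+e^{-(1+\gamma)\theta}-2\le-\gamma\theta+3\theta^2=-\gamma^2/12 .
\]
So Lemma~\ref{lem:round} applies with $(r,\,1+\gamma,\,e^\theta,\,\gamma^2/24)$ in place of $(K,\rho,z,\gamma)$. It allocates the copies so that
\[
N^t_{i,i'}-(1+\gamma)N^t_{i',i}\le\frac6\gamma\ln\frac{44\cdot24^2\,r^4}{\gamma^4}.
\]
The right-hand side is $O(h^4)$ and does not depend on the number of copies. Let $K$ be its ceiling, and let $x_{ij}$ be the fraction of the copies of $j$ that go to $i$. This is a fractional allocation of the original jobs. Its nonzero entries are at least $1/K$, and it satisfies $X^t_{i,i'}\le1+(1+\gamma)X^t_{i',i}$.

\emph{Step 2: an integral allocation.}
By~\eqref{eq:gap}, we have $u+\gamma\le1$ and $(u+\gamma)(1+\gamma)\le u+2\gamma\le v-\gamma$. Therefore
\[
(u+\gamma)X^t_{i,i'}-(v-\gamma)X^t_{i',i}\le1,
\]
which is~\eqref{eq:drift} with $\rho=\alpha$. We apply Lemma~\ref{lem:round} again, now with $Q=O(rh^{18})$. By Observation~\ref{obs:prefix}, the resulting allocation satisfies strong $\alpha$-EF$c$ for
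\[
c=\lceil\log_zQ\rceil\le1+(1+2/h)\log_\beta Q\le h+O(\log_\beta h).\qedhere
\]
\end{proof}

\subsection{Lower Bound for Unit Processing Times}

\begin{theorem}\label{thm:lower}
There is an absolute constant $A$ with the following property. Let $\alpha>1$, $m\ge4$, and $h=\log_\beta m$. For every integer $c$ with $4\le c\le h-A\log_\beta h$, some instance with $m$ machines and at most $m^2$ unit-size jobs has no strong $\alpha$-EF$c$ allocation.
\end{theorem}

The next lemma finds a mean $\lambda$ at which two independent binomial loads violate the guarantee with probability close to $\beta^{-c}$. Its proof is in Appendix~\ref{app:binomial}.

\begin{lemma}\label{lem:binomial}
For every $\alpha>1$ and every integer $c\ge4$, there is a real $\lambda$ with $c/2<\lambda\le(c+2)/(\beta-1)$ such that the following holds. If $t,t'\ge10\lambda^2$ are integers and $Y\sim\Bin(t,\lambda/t)$ and $Y'\sim\Bin(t',\lambda/t')$ are independent, then
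\[
\Pr[Y-\alpha Y'>c]\ge\frac{\beta^{-c}}{800\lambda^2}.
\]
\end{lemma}

\paragraph{Parameters.}
Fix $\alpha,m,c$ as in Theorem~\ref{thm:lower} and $\lambda$ as in Lemma~\ref{lem:binomial}. We have $h\ge2$, $h\ge\ln m$, and $\beta-1\ge\ln\beta\ge1/h$. Hence $2<\lambda\le2h^2$. Define
\begin{gather*}
T=\lceil10\lambda^2\rceil,\qquad s=160T\lceil h\rceil+1,\qquad
w=\Bigl\lfloor\frac m{s(39T+1)}\Bigr\rfloor,\\
b=(39T+1)w,\qquad J=\Bigl\lceil\frac{8Tb}{s-1}\Bigr\rceil,\qquad n=J\binom s2 .
\end{gather*}
Then $T=O(h^4)$ and $s=O(h^5)$, while the assumption on $c$ says that $m\ge h^A\beta^c$. For large enough $A$ we thus have $w\ge1$ and $b\ge m/(2s)\ge320s$. It follows that
\begin{equation}\label{eq:params}
J\le\frac{10Tb}{s-1}\le\frac b{16h}
\qquad\text{and}\qquad
4Tsb\le n\le5Tsb\le5Tm\le m^2 .
\end{equation}

\paragraph{The instance.}
Form $s$ disjoint \emph{groups} of $b$ machines. Any remaining machines are eligible for no job. Split each group into \emph{levels} $T,T+1,\dots,40T$ of $w$ machines each, and let $t(i)$ be the level of machine $i$.

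For every unordered pair $\{g,g'\}$ of groups, create $J$ unit-size jobs of \emph{type} $\{g,g'\}$. The \emph{candidates} for these jobs are the $2b$ machines of the two groups. For each job $j$ and each candidate $i$, toss an independent coin that makes $i$ eligible for $j$ with probability $\lambda/t(i)$.

A \emph{placement} assigns every job to one of its candidates, whether eligible or not. The set of placements does not depend on the coins, and it contains every allocation. Given a placement, let $n_i$ be the number of jobs held by $i$. We call a pair of machines, taken in a suitable order $(i,i')$,
\begin{itemize}
\item \emph{exposed} if $i$ and $i'$ lie in different groups $g$ and $g'$, machine $i$ holds at least $160T$ jobs of type $\{g,g'\}$, and $i'$ holds no job of this type;
\item \emph{critical} if $i$ and $i'$ lie in the same group, $n_i\ge t(i')$, and $n_{i'}\le t(i)$.
\end{itemize}

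\begin{lemma}\label{lem:pairs}
Every placement has at least $4nh$ exposed pairs or at least $b^2/(320s)^2$ critical pairs, counted as unordered pairs.
\end{lemma}
\begin{proof}
Call a job \emph{hoarded} if its holder has at least $160T$ jobs of its type.

\emph{Case 1: at least $n/2$ jobs are hoarded.}
Then at least $n/(2J)$ types contain a hoarded job. For each such type, choose the holder $i$ of one such job. At least $b-J\ge b/2$ machines in the other group of the type hold no job of the type, and each of them forms an exposed pair with $i$. Different types give different pairs. By~\eqref{eq:params}, there are at least $nb/(4J)\ge4nh$ exposed pairs.

\emph{Case 2: fewer than $n/2$ jobs are hoarded.}
Call $i$ \emph{loaded} if $n_i\ge T$. The other machines together hold at most $Tsb\le n/4$ jobs. So the loaded machines hold at least $n/4$ jobs that are not hoarded. A single machine holds fewer than $160Ts$ such jobs. Hence there are at least $n/(640Ts)\ge b/160$ loaded machines.

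Fix a group with at least $\mu:=b/(160s)$ loaded machines, and note that $2\le\mu\le w/2$. Call level $t$ of this group \emph{rich} if at least half of its machines hold at least $t$ jobs each. If all levels were rich, the group would hold at least
\[
\frac w2\sum_{t=T}^{40T}t=\frac{41}4Tb>J(s-1)
\]
jobs. Only $J(s-1)$ jobs have candidates in the group, so some level is not rich.

We now choose two sets $U$ and $U'$ within the group. If level $T$ is not rich, let $U$ be the loaded machines and let $U'$ be the machines of level $T$ with fewer than $T$ jobs. Otherwise there is a rich level $t<40T$ such that level $t+1$ is not rich, and we proceed as follows.
\begin{itemize}
\item If at least half of level $t$ holds at most $t$ jobs each, let $U'$ be these machines. Let $U$ be the machines of level $t$ with at least $t$ jobs.
\item If not, let $U$ be the machines of level $t$ with at least $t+1$ jobs. Let $U'$ be the machines of level $t+1$ with at most $t$ jobs.
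\end{itemize}
In all three cases $|U|,|U'|\ge\mu$, and every $(i,i')\in U\times U'$ with $i\ne i'$ is critical. This gives at least $\mu(\mu-1)/2\ge\mu^2/4=b^2/(320s)^2$ unordered critical pairs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a placement $\sigma$. Let $L_{i,i'}$ count the jobs $j$ with $\sigma(j)=i$ and $i'\in\M(j)$, which agrees with the usual definition when $\sigma$ is an allocation. This variable depends only on the coins $(j,i')$ with $\sigma(j)=i$. These sets of coins are disjoint for different ordered pairs, so all the variables $L_{i,i'}$ are independent. Call an unordered pair \emph{violated} if $L_{i,i'}-\alpha L_{i',i}>c$ in one of its two orders.

For an exposed pair, $L_{i',i}=0$, and $L_{i,i'}$ stochastically dominates $\Bin(4t(i'),\lambda/t(i'))$. This binomial has mean $4\lambda$ and variance at most $4\lambda$. By Chebyshev's inequality, it is at least $2\lambda>c$ with probability at least $1-1/\lambda\ge1/2$.

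For a critical pair, $L_{i,i'}\sim\Bin(n_i,\lambda/t(i'))$ with $n_i\ge t(i')$, and $L_{i',i}\sim\Bin(n_{i'},\lambda/t(i))$ with $n_{i'}\le t(i)$. By stochastic domination and Lemma~\ref{lem:binomial}, the pair is violated with probability at least $\beta^{-c}/(800\lambda^2)$.

We claim that the expected number of violated pairs is at least $2nh$. In the first alternative of Lemma~\ref{lem:pairs} this is immediate. In the second, the expectation is at least
\[
\frac{b^2}{(320s)^2}\cdot\frac{\beta^{-c}}{800\lambda^2}
=\Omega\Bigl(\frac{m^2\beta^{-c}}{s^4\lambda^2}\Bigr)=\Omega\bigl(mh^{A-24}\bigr),
\]
whereas $2nh=O(mh^5)$. Since $h\ge2$, the claim holds for large enough $A$.

By independence, $\sigma$ has no violated pair with probability at most $e^{-2nh}\le m^{-2n}$. There are at most $m^n$ placements. So with probability at least $1-m^{-n}\ge3/4$, all of them have a violated pair.

Finally, every coin succeeds with probability at least $1/(20T)$. Some eligibility set is therefore empty with probability at most $ne^{-b/(10T)}$. This is less than $1/2$ for large enough $A$, because $b/T=\Omega(h^{A-9})$ and $\ln n\le2h$. Hence some outcome of the coins is a valid instance in which every allocation has a violated pair.
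\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:upper} with $r=m$. For the lower bound, apply Theorem~\ref{thm:lower} with $c=\lfloor h-A\log_\beta h\rfloor$. If this value is below $4$, then $h\le(A+4)\log_\beta h$ and there is nothing to prove.
\end{proof}

Because the construction is uniform in $\alpha$, a single instance can exclude all factors.

\begin{corollary}\label{cor:infinite}
For all large $m$, there is an instance with $m$ machines and unit-size jobs in which every allocation has a pair with
\[
L_{i,i'}\ge\log_2m-O(\log\log m)\qquad\text{and}\qquad L_{i',i}=0 .
\]
Conversely, $c^*(m,\alpha)\le\log_2m+O(\log\log m)$ for $\alpha=2\log_2\log_2m$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $\alpha=m^2$. Since $3/2<\beta<2$, we may take $c\ge\log_2m-O(\log\log m)$. There are at most $m^2$ jobs, so $L_{i,i'}>c+m^2L_{i',i}$ forces $L_{i',i}=0$.

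For $\alpha=2\log_2\log_2m$ we have $2-\beta=\beta^{-\alpha}\le(2/3)^\alpha\le1/\log_2m$. Thus $\log_\beta m=\log_2m+O(1)$, and Theorem~\ref{thm:main} gives the second claim.
\end{proof}

\section{Online Approximation of Strong Envy}\label{sec:online}

Each job now reveals its size and eligibility set on arrival and must be assigned at once and for good. Algorithms are deterministic. They know the machines but not the number of jobs, and their guarantee must hold for every finite sequence.

\subsection{Unit Processing Times}

For unit sizes and fixed $\alpha>1$, online arrival increases the number of removals by a factor of at most $2+o(1)$.

\begin{observation}\label{obs:unit}
For every $\alpha>1$, a deterministic online algorithm maintains strong $\alpha$-EF$c$ for unit-size jobs with $c=\lceil2\log_\beta m\rceil$.
\end{observation}
\begin{proof}
Let $\Phi=\sum_{i\ne i'}\beta^{L_{i,i'}-\alpha L_{i',i}}$, and assign each job so as to minimize the new value of $\Phi$. By~\eqref{eq:beta}, a uniformly random eligible machine would leave every term unchanged in expectation. So $\Phi$ never exceeds its initial value $m(m-1)$, and neither does any single term.
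\end{proof}

\subsection{General Processing Times}

We begin with a rule that achieves a finite factor for arbitrary sizes.

\paragraph{Least pairwise load.}
If the arriving job has at least two eligible machines, choose an ordered pair $(i,g)$ of them with the smallest current value of $L_{i,g}$. Assign the job to $i$ and call $g$ its \emph{witness}. A job with a single eligible machine goes to that machine.

\begin{theorem}\label{thm:greedy}
For $m\ge2$ and arbitrary sizes, this rule maintains strong $\alpha$-EF$c$ with $\alpha=c=m-1$.
\end{theorem}
\begin{proof}
Fix $(i,i')$. Partition the jobs of $C(i,i')$ held by $i$ according to their witness, and remove the last job of each of the at most $m-1$ classes. Consider the class with witness $g$ just before its last job is assigned. Its earlier jobs all count towards $L_{i,g}$. Moreover, $L_{i,g}\le L_{i',i}$ at that moment, since $(i',i)$ was also available to the rule. So what remains of each class has size at most the final value of $L_{i',i}$.
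\end{proof}

Increasing the factor cannot reduce the number of removals by more than a logarithmic factor.

\begin{theorem}\label{thm:online}
Let $m\ge24$ and $\alpha\ge1$. If a deterministic online algorithm guarantees strong $\alpha$-EF$c$ on $m$ machines for arbitrary sizes, then $c=\Omega(m/\log m)$. The implied constant is independent of $\alpha$, and the bound holds even if all eligibility sets have size $O(\log m)$.
\end{theorem}

For comparison, if $\alpha>1$ is fixed, then Theorem~\ref{thm:upper} handles such eligibility sets offline with $c=O(\log\log m)$.

\paragraph{The jobs.}
Fix the algorithm. Let $\ell\ge1$ be the largest integer with $(2\ell+1)2^{\ell+2}\le m$, and put $b=2^{\ell+2}=\Omega(m/\log m)$. Form disjoint \emph{layers} $-\ell,\dots,\ell$ of $b$ machines each. Draw an arc from every machine of layer $d$ to every machine of layer $d+1$ for $-\ell\le d<\ell$, and from every machine of layer $\ell$ to every machine of layer $-\ell$.

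For $1\le d\le\ell$, the arcs between layers $d-1$ and $d$ and those between layers $-d$ and $-(d-1)$ have \emph{depth} $d$. The arcs from layer $\ell$ to layer $-\ell$ have depth $\ell+1$. There are at most $2b^2$ arcs of each depth.

The $j$-th job has size $(\alpha+1)^j$, and its eligibility set consists of one machine from each layer. The arcs inside such a set form a single directed cycle. A \emph{history} is a finite sequence of such jobs, together with the assignments that the algorithm makes on it.

In a history, the \emph{run} of an arc $(i,i')$ is the number of jobs of $C(i,i')$ that $i$ has received since $i'$ last received one. If $i'$ has received none, we count from the beginning. Every job is larger than $\alpha$ times the total size of all earlier jobs. A run of length $c+1$ would therefore violate strong $\alpha$-EF$c$, so all runs lie in $\{0,\dots,c\}$ in every history.

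\paragraph{Caps and freezing.}
The analysis maintains a nonempty set $\cH$ of histories, initially all of them. The \emph{cap} of an arc is its largest run over $\cH$. To \emph{freeze} an arc is to delete from $\cH$ all histories in which its run is below its cap. Thus $\cH$ stays nonempty, and it always consists of exactly the histories in which each frozen arc has the run at which it was frozen. Caps are integers in $\{0,\dots,c\}$ and never increase.

We freeze arcs in phases. An arc has \emph{dropped} in a phase if its cap is smaller than it was at the start of that phase. Each arc drops in at most $c$ phases. An arc is \emph{fresh} if it is not frozen and has not dropped in the current phase. We only ever freeze fresh arcs.

\begin{lemma}\label{lem:cycle}
Consider a directed cycle with one machine in each layer. If all its arcs except one were frozen in the current phase, then the remaining arc is not fresh.
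\end{lemma}
\begin{proof}
Let $\cH_0$ be the set $\cH$ at the start of the phase. Suppose the remaining arc is fresh, and choose a history in $\cH$ that attains its cap. In this history, every arc of the cycle has its largest possible run over $\cH_0$.

Append a job whose eligibility set is the vertex set of the cycle. Only runs on the cycle can change, and no arc of the cycle was frozen in an earlier phase. The extended history therefore belongs to $\cH_0$. But the machine that receives the job increases the run of its outgoing arc on the cycle, a contradiction.
\end{proof}

\paragraph{A phase.}
Call a machine \emph{worn} if it is incident to more than $b/8$ arcs frozen in earlier phases. Choose an unworn root in layer $0$, and let $V_0$ consist of this root. We then build sets
\[
V_1,\ V_{-1},\ V_2,\ V_{-2},\ \dots,\ V_\ell,\ V_{-\ell}
\]
in this order, where $V_{\pm d}$ is to contain $2^d$ machines of layer $\pm d$.

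To enlarge $V_{\pm d}$, find a fresh arc between $V_{\pm(d-1)}$ and an unworn machine of layer $\pm d$ that is not yet in $V_{\pm d}$. Freeze the arc and add the machine. If there is no such arc, the phase \emph{ends at depth $d$}. If all the sets are completed, the phase \emph{ends at depth $\ell+1$}.

\begin{lemma}\label{lem:phase}
Suppose that at most $b^2/128$ arcs of each depth are frozen when a phase starts. Then an unworn root exists. If the phase ends at depth $d$, then at least $2^{d-3}b$ arcs of depth $d$ drop in it.
\end{lemma}
\begin{proof}
Each layer meets arcs of at most two depths, and hence at most $b^2/64$ previously frozen arcs. It therefore contains at most $b/8$ worn machines. In particular, a root exists.

Suppose the phase ends while building $V_{\pm d}$. Each of the $2^{d-1}$ machines of $V_{\pm(d-1)}$ is unworn and is joined to layer $\pm d$ by $b$ arcs. Of these arcs, at most $b/8$ were frozen in earlier phases, at most $b/8$ meet a worn machine, and at most $2^d\le b/4$ meet $V_{\pm d}$. At least $b/2$ arcs remain. They are neither frozen nor fresh, so they have dropped. This gives at least $2^{d-2}b$ arcs.

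Now suppose that all the sets are completed. For every $x\in V_{-\ell}$ and $y\in V_\ell$, the arcs frozen in this phase contain a directed path from $x$ through the root to $y$. By Lemma~\ref{lem:cycle}, the arc $(y,x)$ is not fresh. Arcs of depth $\ell+1$ are never frozen, so it has dropped. There are $4^\ell=2^{(\ell+1)-3}b$ such arcs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Suppose that $c\le b/2^{13}$. Run phases for as long as the hypothesis of Lemma~\ref{lem:phase} holds, as it does initially. After any number of phases, let $P_d$ be the number that ended at depth $d$. Counting the drops at depth $d$ gives $P_d\cdot2^{d-3}b\le2b^2c$, that is,
\begin{equation}\label{eq:phases}
P_d\le16cb\cdot2^{-d}.
\end{equation}
A phase freezes at most $2^{d+1}$ arcs of depth $d$, and it freezes none unless it ends at depth $d$ or more. So the number of frozen arcs of depth $d$ is at most
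\[
2^{d+1}\sum_{d'\ge d}P_{d'}\le64cb\le\frac{b^2}{128}.
\]
The hypothesis of Lemma~\ref{lem:phase} thus holds again, and the phases never stop. Yet~\eqref{eq:phases} bounds their total number by $16cb$. This contradiction shows that $c>b/2^{13}=\Omega(m/\log m)$.
\end{proof}

\section{Conclusion}

Strong envy can be approximated, but only if the number of removed jobs grows with the number of machines. Offline, the right number for fixed $\alpha>1$ is $(1+o(1))\log_\beta m$. For deterministic online algorithms and arbitrary sizes, even a finite factor requires a nearly linear number.

Our online bounds leave three gaps. The threshold for a finite factor lies between $\Omega(m/\log m)$ and $m-1$. For arbitrary sizes, we do not know whether a constant factor is possible with nearly linearly many removals. For unit sizes, the leading constant in front of $\log_\beta m$ lies between $1$ and $2$. It would also be interesting to know how much randomization helps against an oblivious adversary, a setting that Theorem~\ref{thm:online} does not address.

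\appendix
\section{Omitted Proof from Section~\ref{sec:offline} (Offline Approximation)}\label{app:binomial}

\begin{proof}[Proof of Lemma~\ref{lem:binomial}]
For $x\ge0$, let $f(x)=\lfloor x\beta\rfloor-\alpha\lfloor x\beta^{-\alpha}\rfloor$. This is a right-continuous step function with $f(0)=0$ whose upward jumps are at most $1$. By Observation~\ref{obs:beta},
\[
f(x)\ge x(\beta-\alpha\beta^{-\alpha})-1\ge x(\beta-1)-1 .
\]
So there is a smallest $\lambda$ with $f(\lambda)>c$, and it satisfies $f(\lambda)\le c+1$. The displayed bound gives $\lambda\le(c+2)/(\beta-1)$, and $f(\lambda)\le2\lambda$ gives $\lambda>c/2\ge2$. Put $a=\lfloor\lambda\beta\rfloor$ and $a'=\lfloor\lambda\beta^{-\alpha}\rfloor$. Then $c<a-\alpha a'\le c+1$ and $a,a'\le2\lambda$.

Write $\pi_\nu(k)=e^{-\nu}\nu^k/k!$ for the Poisson probabilities. If $0<\nu\le2\lambda$, Markov's inequality puts at least half of the mass on the at most $4\lambda+1\le5\lambda$ integers in $[0,4\lambda]$. Since $\lfloor\nu\rfloor$ is a mode, $\pi_\nu(\lfloor\nu\rfloor)\ge1/(10\lambda)$. Using $\beta+\beta^{-\alpha}=2$, we obtain
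\[
\pi_\lambda(a)\,\pi_\lambda(a')
=\beta^{-(a-\alpha a')}\,\pi_{\lambda\beta}(a)\,\pi_{\lambda\beta^{-\alpha}}(a')
\ge\frac{\beta^{-c-1}}{100\lambda^2}\ge\frac{\beta^{-c}}{200\lambda^2}.
\]

It remains to pass to binomials. From $(1-x)e^x\ge1-x^2$ for $x\in[0,1]$ and Bernoulli's inequality, we get $(1-\lambda/t)^t\ge e^{-\lambda}(1-\lambda^2/t)$. For integers $0\le k\le2\lambda$ and $t\ge10\lambda^2$, it follows that
\begin{align*}
\Pr[\Bin(t,\lambda/t)=k]
&\ge\frac{\lambda^k}{k!}\Bigl(1-\frac{k^2}t\Bigr)\Bigl(1-\frac\lambda t\Bigr)^t\\
&\ge\pi_\lambda(k)\Bigl(1-\frac{k^2}t\Bigr)\Bigl(1-\frac{\lambda^2}t\Bigr)\ge\frac{\pi_\lambda(k)}2 .
\end{align*}
Hence $Y=a$ and $Y'=a'$ hold together with probability at least $\beta^{-c}/(800\lambda^2)$.
\end{proof}

\end{document}
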